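# Bicriteria set covering with several blocks of consecutive ones per row

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the ones in each row of a zero-one matrix are consecutive, then $k$ columns covering the largest weight of rows can be found in polynomial time, as shown by Schöbel. We extend this result to matrices with at most $d$ blocks of consecutive ones per row, where the problem is NP-hard for $d\ge2$. Let $\rho_d=1-(1-1/d)^d$, so that $\rho_1=1$, $\rho_2=3/4$ and $\rho_3=19/27$. For unit costs and every fixed $d$, a randomized polynomial-time algorithm covers in expectation at least $\rho_d$ times the optimal weight. For arbitrary costs and every fixed $\varepsilon>0$, all efficient points are approximated with high probability, with no increase in cost and a factor $\rho_d-\varepsilon$ in weight. The constant $\rho_d$ is best possible for the standard linear relaxation: it is the limit of the worst integrality ratio as $k\to\infty$.

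## 1 Introduction

Let $A$ be a zero-one matrix whose columns carry costs and whose rows carry weights. A set of columns *covers* a row if the row has a one in at least one of them. In the *bicriteria set covering problem* the cost of the chosen columns should be small and the weight of the covered rows large.

Schöbel [Sch05] studied matrices with the *consecutive ones property*, in which the ones of each row form a single block. She reduced the set covering problem, and the bicriteria problem with unit costs, to path problems in acyclic digraphs. This case is now well understood. Brank and Hočevar [BH26] prove that its linear relaxation is integral for unit costs and develop fast Lagrangian algorithms. Chi and Lian [CL26] solve the underlying $k$-link path problem in Monge graphs in $O(n\log n)$ time.

Matrices from stop location usually have the property only approximately [RS04], which leads to rows with at most $d$ blocks. For covering *all* rows, a $d$-approximation is known [MSW05]. For the bicriteria problem, already $d=2$ contains the problem of covering the most edges of a graph with $k$ vertices, which has no approximation scheme unless P = NP [Pet94]. The best guarantee for $d\ge2$ that we know of is the general factor $1-1/e\approx0.632$ [NWF78, KMN99], which is optimal for unrestricted matrices [Fei98]. Ageev and Sviridenko [AS04] obtain the larger factor

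$$\rho_d=1-(1-1/d)^d$$

if each row has at most $d$ *ones*. Their analysis does not extend to blocks, since even a single block may contain arbitrarily many ones.

We show that, for rounding the linear relaxation, $d$ blocks are asymptotically no worse than $d$ ones.

- For unit costs and fixed $d$ we obtain the factor $\rho_d$ in expectation (Theorem 3). The case $d=1$ is the exact solvability proved in [Sch05].
- For arbitrary costs, any $d$ and fixed $\varepsilon>0$, we approximate all efficient points with factor $\rho_d-\varepsilon$ in the weight and no loss in the cost (Theorem 4).
- For unit costs and each $d$, the worst integrality ratio tends to $\rho_d$ as the budget grows (Corollary 2).

The last statement concerns the relaxation and is not a hardness result. For two ones per row, semidefinite programming gives more than $3/4$ [FL01]. We also do not improve the known running times for $d=1$.

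Our approach lays a fractional solution out on a line and selects the columns hit by a random point set. Equally spaced points, as in systematic sampling [Mad49], are perfect for one block. However, they may hit two blocks of a row simultaneously and then give only $1/2$. We need points that repel each other at short distances without attracting each other at longer ones. For $d\ge3$ we use a distribution that Shearer [She85] introduced for the Lovász local lemma; see [SS05], and [CL04] for a continuous analogue. The distribution is not ours, but we know of no earlier use for this rounding problem. It does not exist at the density needed for $d=2$, so we give a separate construction for that case.

Section 2 contains the relaxation and the limit on its quality. Sections 3 and 4 develop the rounding for $d\ge3$ and for $d=2$. Section 5 derives the bicriteria algorithms, and Section 6 concludes.

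## 2 Basic properties

Let $\mathcal N=\{1,\dots,n\}$ be the set of columns and let $\mathcal N_i=\{j:a_{ij}=1\}$. A *block* of row $i$ is a maximal set of consecutive columns in $\mathcal N_i$. Throughout, every row has at most $d$ blocks in the given column order. Deleting rows or columns preserves this.

Costs $c_j$ and weights $w_i$ are positive integers. For $S\subseteq\mathcal N$ we write $c(S)$ for its cost and $w(S)$ for the weight of the rows it covers. Let

$$\mathrm{OPT}(B)=\max\{w(S):c(S)\le B\}.$$

For unit costs the budget is an integer $k$. With $y_i=\min\{1,\sum_{j\in\mathcal N_i}x_j\}$, the standard relaxation is

$$\mathrm{LP}(B)=\max\Big\{\sum_i w_iy_i:\ cx\le B,\ x\in[0,1]^n\Big\}\ \ge\ \mathrm{OPT}(B).$$

It can be solved as a linear program.

If all $c_j\le B$, then $\sum_iw_i|\mathcal N_i|=\sum_jw(\{j\})\le n\,\mathrm{LP}(B)$. Hence rounding every $x_j$ down to a multiple of $p$ lowers the objective by at most

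$$pn\,\mathrm{LP}(B).\tag{1}$$

Given $x$, let $X_j=x_1+\dots+x_j$ and represent column $j$ by the interval $[X_{j-1},X_j)$. A set of points *selects* the columns whose intervals it meets. Row $i$ corresponds to a union of at most $d$ disjoint intervals. Shortening it from the right gives such a union $U_i$ of total length $y_i$. The row is covered whenever a point lies in $U_i$.

Our real random variables are only compared with rational numbers of polynomial size, so they can be simulated exactly. Running times are expected times.

**Lemma 1** *Let $d=1$ and let $\sigma$ be uniform in $[0,1)$. The points $\sigma+\mathbb Z$ select column $j$ with probability $x_j$ and cover row $i$ with probability $y_i$. If $X_n\le k$, they select at most $k$ columns.*

Proof: An interval of length $y\le1$ is met with probability $y$, a longer one is always met, and $[0,k)$ contains exactly $k$ of the points. QED

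Applied to an optimal $x$, this yields an optimal set of $k$ columns with probability one. Applied to a cheapest fractional cover, it yields a cheapest cover. The following standard example (cf. [AS04]) limits what is possible for larger $d$.

**Lemma 2** *For every $d$ there are unit-cost instances, one for each $k$, in which $\mathrm{OPT}(k)/\mathrm{LP}(k)\to\rho_d$ as $k\to\infty$.*

Proof: Take $n=dk$ columns and one row of weight one for each $d$-subset of them. The vector $x_j=1/d$ gives $y_i=1$ for all rows. Any $k$ columns miss the fraction $\binom{n-k}{d}/\binom nd$ of the rows, which tends to $(1-1/d)^d$. QED

## 3 A rounding approach for three or more blocks

Fix an integer $r\ge2$ and a number $0<p\le1/(er)$. We call integers *sites*. A set of sites is *separated* if any two of its elements differ by at least $r$. For a finite set $U$ of sites let

$$Z(U)=\sum_{T\subseteq U,\ T\text{ separated}}(-p)^{|T|}.$$

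For $u\in U$ define, from left to right,

$$\eta_U(u)=p\Big/\prod_{v\in U,\ u-r<v<u}\big(1-\eta_U(v)\big).\tag{2}$$

The next two lemmas are special cases of known facts [She85, SS05]. We include their short proofs.

**Lemma 3**

1. *We have $0<\eta_U(u)\le1/r$ and $Z(U)=\prod_{u\in U}(1-\eta_U(u))>0$.*
2. *If $u\in U'\subseteq U$, then $\eta_{U'}(u)\le\eta_U(u)$.*

Proof: The product in (2) has at most $r-1$ factors. By induction it is at least $(1-1/r)^{r-1}\ge1/e$, so $\eta_U(u)\le ep\le1/r$.

For $u=\max U$, distinguishing whether $u\in T$ gives

$$Z(U)=Z(U\setminus\{u\})-p\,Z\big(U\cap(-\infty,u-r]\big).$$

The value $\eta_U(v)$ depends only on the elements of $U$ up to $v$. By induction, the right-hand side therefore equals $Z(U\setminus\{u\})(1-\eta_U(u))$. This proves part 1.

Part 2 follows by induction on $u$. Passing from $U'$ to $U$ adds factors smaller than one to the product in (2) and does not increase the other factors. QED

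**Lemma 4** *Let $V=\{1,\dots,L\}$. There is a random set $\Pi\subseteq V$ such that, for all $T\subseteq V$,*

$$\Pr[T\subseteq\Pi]=\begin{cases}p^{|T|}&\text{if $T$ is separated,}\\0&\text{otherwise.}\end{cases}\tag{3}$$

*It has the following properties.*

1. *$\Pr[\Pi\cap U=\emptyset]=Z(U)$ for all $U\subseteq V$.*
2. *Its restrictions to two sets at distance at least $r$ are independent.*
3. *Keeping each point independently with probability $q$ gives the distribution with parameter $qp$.*
4. *If $0\le f_u\le F$ and $C=\sum_{u\in\Pi}f_u$, then $\operatorname{Var}C\le F\cdot\mathrm EC$.*
5. *For rational $p$ it can be sampled in time polynomial in $L$ and the size of $p$.*

Proof: Let $\Gamma(T)$ be the set of sites at distance less than $r$ from $T$. Give each separated $T$ the mass $p^{|T|}Z(V\setminus\Gamma(T))$, which is positive by Lemma 3. Expanding $Z$, the total mass of the sets containing $T_0$ is

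$$\sum_{W\supseteq T_0,\ W\text{ separated}}p^{|W|}\sum_{T_0\subseteq T\subseteq W}(-1)^{|W\setminus T|}.$$

Only $W=T_0$ contributes. This gives (3), and the case $T_0=\emptyset$ shows that the total mass is one.

By inclusion and exclusion, (3) determines the distribution and gives part 1. Parts 2 and 3 follow by comparing the probabilities (3). Part 4 holds because distinct sites have nonpositive covariance.

Finally, $\Pi\cap\{1,\dots,u\}$ has the same kind of distribution with $L=u$. Its probabilities can be computed by Lemma 3, so the sites can be decided one after another. QED

The point of this distribution is that it treats a whole interval of at most $r$ sites like a single column.

**Theorem 1** *Let $U$ be a union of at most $d$ intervals of sites with $|U|\le dr$. Then*

$$Z(U)\le\Big(1-\frac{p|U|}{d}\Big)^d.$$

Proof: Let $z_l=Z(\{1,\dots,l\})$ and $z_0=1$. Write $U$ as a disjoint union of intervals of sizes $n_1,\dots,n_d\ge0$. Applying part 2 of Lemma 3 to each interval gives

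$$Z(U)\le z_{n_1}\cdots z_{n_d}.$$

We have $z_l/z_{l-1}=1-\eta_{\{1,\dots,l\}}(l)$ and

$$\eta_{\{1,\dots,l\}}(l)=\eta_{\{2,\dots,l+1\}}(l+1)\le\eta_{\{1,\dots,l+1\}}(l+1).$$

So the ratios $z_l/z_{l-1}$ are nonincreasing. If $n_a\ge n_b+2$, moving one unit from $n_a$ to $n_b$ therefore does not decrease the product.

We may thus assume that the $n_a$ differ by at most one, and then all of them are at most $r$. An interval of $l\le r$ sites contains no separated pair, so $z_l=1-pl$. The inequality of arithmetic and geometric means completes the proof. QED

**Corollary 1** *Let $x\in[0,1]^n$ and $0<t\le d/3$ be rational. There is a random set of columns that contains column $j$ with probability at most $tx_j$ and covers row $i$ with probability at least $\big(1-(1-t/d)^d\big)y_i$.*

Proof: Choose $r$ such that $t$ and all $tx_j$ are multiples of $p=1/(3r)$. In their given order, assign $tx_j/p$ consecutive sites to column $j$. Select the columns met by $\Pi$.

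Row $i$ contains a set of $ty_i/p\le dr$ sites forming at most $d$ intervals. By Theorem 1 it is covered with probability at least $1-(1-ty_i/d)^d$. This expression is concave in $y_i$ and vanishes at zero. QED

For $d\ge3$ we may take $t=1$ and obtain the factor $\rho_d$.

## 4 Two blocks of consecutive ones

For $d=2$ the argument above would need $pr\ge1/2$, which exceeds $1/e$. We use a different point set, with exactly one point in each cell of ten sites.

Choose independent fair bits $b_a$, $a\in\mathbb Z$. The point of cell $a$ is the site $10a+5b_a+\varphi_a$ with $\varphi_a\in\{0,\dots,4\}$. Let $\mu=(3,3,3,3,8)/20$ be a distribution on $\{0,\dots,4\}$. Given the bits, treat the pairs of neighbouring cells independently:

- If $(b_a,b_{a+1})=(1,0)$, choose $\varphi_a$ uniformly in $\{0,1,2,3\}$ and put $\varphi_{a+1}=\varphi_a+1$.
- If $(b_a,b_{a+1})=(1,1)$, choose $\varphi_a$ according to $\mu$.
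- If $(b_a,b_{a+1})=(0,0)$, choose $4-\varphi_{a+1}$ according to $\mu$.

A cell with bit $1$ receives its offset from the pair to its right, and a cell with bit $0$ from the pair to its left. So every offset is defined exactly once. Call the resulting set $\Pi_0$.

**Lemma 5** *Shift $\Pi_0$ by an independent uniform element of $\{0,\dots,9\}$. Each site is then occupied with probability $1/10$. Two sites at distance $\ell\ge1$ are both occupied with probability $g(\ell)/100$, where $g(\ell)=0$ for $\ell\le5$, $g(\ell)=1$ for $\ell\ge20$, and*

| $\ell$ | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 | 18 | 19 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $160(g(\ell)-1)$ | 304 | −72 | −48 | −24 | 0 | −48 | −16 | −9 | −2 | 5 | −4 | −3 | −2 | −1 |

Proof: Let $\nu$ be the uniform distribution on $\{0,\dots,4\}$. Let $\psi=(-1,-1,-1,-1,4)/20$ and let $\bar\psi$ be its reversal.

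If $b_a=1$, the law of $\varphi_a$ is $\nu+\psi$ for $b_{a+1}=1$ and $\nu-\psi$ for $b_{a+1}=0$. If $b_a=0$, it is $\nu+\bar\psi$ for $b_{a-1}=0$ and $\nu-\bar\psi$ for $b_{a-1}=1$. Hence each point is uniform in its cell.

Let $D_h$ be the distance between the points of cells $0$ and $h$. Then $g(\ell)=10\sum_{h\ge1}\Pr[D_h=\ell]$. Independent points would give $\min\{\ell,10\}/10$. Given $(b_0,b_h)$, the pair $(\varphi_0,\varphi_h)$ has law $\nu\otimes\nu$ except in the following cases. Each listed value of $(b_0,b_h)$ has probability $1/4$, and we write $\delta=\varphi_h-\varphi_0$.

1. $h=1$ with bits $(1,0)$. Here $D_1=5+\delta$ and $\delta=1$, whereas independence gives $\delta$ the law $(5-|\delta|)/25$. This adds $5/2$ to $g(6)$ and subtracts $(5-|\delta|)/10$ from $g(5+\delta)$ for $|\delta|\le4$.

2. $h=1$ with bits $(1,1)$ or $(0,0)$. Here $D_1=10+\delta$, and the law changes by $\psi\otimes\nu$ or $\nu\otimes\bar\psi$, respectively. Together they add $(4,3,2,1,0,-4,-3,-2,-1)/20$ to $g(6),\dots,g(14)$.

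3. $h=2$ with bits $(1,0)$. Here $D_2=15+\delta$. Averaging over $b_1$ shows that the law changes by $-\psi\otimes\bar\psi$. This adds $(-16,8,7,6,5,-4,-3,-2,-1)/160$ to $g(11),\dots,g(19)$.

Adding these corrections gives the stated values. QED

Consider two disjoint intervals of sites, of sizes $n_1\ge n_2\ge0$. Let $P$ be the sum of $g(|u-v|)$ over all unordered pairs of distinct sites in their union.

**Lemma 6**

1. *If $n_1+n_2\le10$, then $P\le\frac52(n_1+n_2)$.*
2. *If $n_1+n_2=9$, and $P'$ belongs to any two disjoint intervals of sizes $n_1+1$ and $n_2+1$, then $P+P'\le50$.*

*Both statements remain true if $g$ is replaced by $1$ for the pairs with one site in each interval.*

Proof: Write $P=Q(n_1)+Q(n_2)+R$, where $Q(l)=\sum_{\ell<l}(l-\ell)g(\ell)$ and $R$ is the sum over pairs from different intervals. We have $Q(l)=0$ for $l\le6$, and

$$Q(7)=2.9,\qquad Q(8)=6.35,\qquad Q(9)=10.5,\qquad Q(10)=15.5.$$

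Let $\tau(z)=160\sum_{\ell>z}(g(\ell)-1)$. Then $\tau(z)=0$ for $z\ge19$, and $\tau(0),\dots,\tau(18)$ are

$$\begin{gathered}-720,\,-560,\,-400,\,-240,\,-80,\,80,\,-224,\,-152,\,-104,\,-80,\\-80,\,-32,\,-16,\,-7,\,-5,\,-10,\,-6,\,-3,\,-1.\end{gathered}$$

If $z_0$ sites lie between the intervals, then

$$160\,(R-n_1n_2)=\sum_{z=z_0}^{z_0+n_2-1}\big(\tau(z)-\tau(z+n_1)\big).$$

Let $n_1\ge5$. The list shows that the summand is nonpositive for $z\ne5$, at most $160$ for $z=5$, and at most $-160$ for $z\in\{2,6\}$. Any four consecutive integers containing $5$ also contain $2$ or $6$. Thus

$$R\le n_1n_2+1,\qquad\text{and}\qquad R\le n_1n_2\ \text{ if }n_2\ge4\text{ or }n_2=0.\tag{4}$$

This gives the following upper bounds on $P$.

| $n_1+n_2=9$ | bound | $n_1+n_2=10$ | bound | $n_1+n_2=11$ | bound |
|---|---|---|---|---|---|
| (5,4) | 20 | (5,5) | 25 | (6,5) | 30 |
| (6,3) | 19 | (6,4) | 24 | (7,4) | 30.9 |
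| (7,2) | 17.9 | (7,3) | 24.9 | (8,3) | 31.35 |
| (8,1) | 15.35 | (8,2) | 23.35 | (9,2) | 29.5 |
| (9,0) | 10.5 | (9,1) | 20.5 | (10,1) | 26.5 |
| | | (10,0) | 15.5 | | |

Adding the first and last bound in each of the first five lines proves part 2. The table also proves part 1 for sums $9$ and $10$. Now let $N=n_1+n_2\le8$.

- If $n_1\ge7$, then (4) gives $P\le10.9$.
- If $n_1\in\{5,6\}$, then $P\le N^2/4+1\le2N+1$.
- If $n_1=4$, extend this interval by one site at its far end. Then (4) gives $P\le5n_2+1$ for $n_2\le3$ and $P\le20$ for $n_2=4$.
- If $n_1\le3$, any $n_1$ consecutive values of $g$ sum to at most $4.9$, so $P\le4.9\,n_2$.

In each case $P\le\frac52N$. In the variant we have $R=n_1n_2$, which satisfies all the bounds used. QED

Let $\sigma$ be uniform in $[0,1)$ and independent of $\Pi_0$, and put $\Pi_2=\sigma+\Pi_0/10$. This set has one point in each interval $[\sigma+a,\sigma+a+1)$. The expected number of its points in any interval equals the length of the interval.

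**Theorem 2** *Let $I,J$ be disjoint intervals of total length $y\le1$. Then $\Pi_2$ meets $I\cup J$ with probability at least $\frac34y$. The same bound holds if $I$ and $J$ are tested with two independent copies of $\Pi_2$.*

Proof: Condition on the fractional part of $10\sigma$, in both copies if there are two. The possible positions of the points then form a lattice of spacing $1/10$, to which Lemma 5 applies. Let $I$ and $J$ contain $N_I$ and $N_J$ lattice positions, and let $N=N_I+N_J$.

If $Y$ points fall into $I\cup J$, the indicator of a hit is at least $Y-\binom Y2$. The conditional probability of a hit is therefore at least $N/10-P/100$. For two copies, $P$ is the variant in Lemma 6. Since $\mathrm EN=10y$, it suffices to prove

$$\mathrm E\big[P-\tfrac52N\big]\le0.\tag{5}$$

Let $l_I=\lfloor10|I|\rfloor$ and $l_J=\lfloor10|J|\rfloor$. Then $N_I\in\{l_I,l_I+1\}$ and $N_J\in\{l_J,l_J+1\}$. If $l_I+l_J\le8$, then $N\le10$. If $l_I+l_J=10$, both lengths are multiples of $1/10$ and $N=10$. In these cases (5) follows from part 1 of Lemma 6.

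Let $l_I+l_J=9$. From $\mathrm EN\le10$ we get $\Pr[N=11]\le\Pr[N=9]$. Let $P_9$ and $P_{11}$ be the largest values of $P$ for the sizes $(l_I,l_J)$ and $(l_I+1,l_J+1)$. By Lemma 6, the case $N=10$ contributes nothing positive, $P_9\le22.5$, and $P_9+P_{11}\le50$. Hence the left side of (5) is at most

$$\Pr[N=9](P_9-22.5)+\Pr[N=11](P_{11}-27.5)\le\Pr[N=11](P_9+P_{11}-50)\le0.$$

QED

## 5 Bicriteria set covering problems

The roundings of Sections 3 and 4 respect the budget only in expectation. We now enforce it. The enumeration of a few columns of large weight that we use for this purpose follows [KMN99, AS04].

### Unit costs

**Lemma 7** *For every $d\ge2$ there is $\kappa_d=O(d^3)$ with the following property. For unit costs, one can select in polynomial time at most $k$ columns of expected weight at least $(\rho_d-\kappa_d/k)\,\mathrm{LP}(k)$.*

Proof: Let $x$ be optimal. For $d=2$ use $\Pi_2$. It has at most $k+1$ points in $[0,k)$. If there are $k+1$, discard a random one. By Theorem 2, row $i$ is covered with probability at least $\frac34y_i\cdot\frac k{k+1}$, so we may take $\kappa_2=1$.

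For $d\ge3$ we sample slightly too many points and keep $k$ of them. Let $r=2nk$ and $p=1/(3r)$. Round $x$ down to multiples of $p$, which by (1) loses at most $\mathrm{LP}(k)/k$. Assign $x_j/p$ sites to column $j$, and append unused sites until there are $k/p$ in total.

Let $\lambda=11/10$. Since $\lambda pr=11/30<1/e$, we can sample $\Pi$ from Lemma 4 with parameter $\lambda p$. If $|\Pi|>k$, keep a uniformly random subset of $k$ points.

Fix a row $i$ and a set $U$ of $y_i/p$ of its sites forming at most $d$ intervals. Put

$$Y=|\Pi\cap U|,\qquad\Delta=|\Pi|/k-\lambda,\qquad q=\min\{1,1/(\lambda+\Delta)\}.$$

Given $\Pi$, some point of $U$ is kept with probability at least $F_Y(q)=1-(1-q)^Y$. With $q_0=1/\lambda$ we have

$$|q-q_0|\le|\Delta|,\qquad|q-q_0+\Delta/\lambda^2|\le20\Delta^2.$$

For the second inequality, the left side equals $\Delta^2/(\lambda^2(\lambda+\Delta))$ if $\Delta\ge-1/10$, and it is at most $2|\Delta|$ otherwise. Since $0\le F_Y'\le Y$ and $|F_Y''|\le Y^2$ on $[0,1]$, Taylor's formula gives

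$$F_Y(q)\ge F_Y(q_0)-F_Y'(q_0)\Delta/\lambda^2-(20Y+Y^2)\Delta^2.\tag{6}$$

By part 3 of Lemma 4 and Theorem 1,

$$\mathrm EF_Y(q_0)\ge1-(1-y_i/d)^d\ge\rho_dy_i.$$

It remains to bound the other two terms of (6). We have $\mathrm EY=\lambda y_i$, and $Y\le d+3$ because $\Pi$ is separated. Write $\Delta=\Delta'+\Delta''$, where $k\Delta'$ is the number of points at distance less than $r$ from $U$ minus its expectation.

These points lie in at most $d$ intervals with at most $(2d+3)r$ sites in total. So there are at most $3d+3\le4d$ of them, and $|\Delta'|\le4d/k$. By parts 2 and 4 of Lemma 4, $\Delta''$ is independent of $Y$, has mean zero, and has variance at most $\lambda/k$. Consequently,

$$\begin{aligned}\mathrm E[F_Y'(q_0)\Delta]&\le\lambda y_i\,\frac{4d}k,\\ \mathrm E[(20Y+Y^2)\Delta^2]&\le2(d+23)\,\lambda y_i\Big(\frac{16d^2}{k^2}+\frac\lambda k\Big).\end{aligned}$$

Both bounds are $O(d^3y_i/k)$. Summing over the rows proves the claim. QED

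Together with Lemmas 1 and 2, this determines the quality of the relaxation.

**Corollary 2** *For every $d$, the infimum of $\mathrm{OPT}(k)/\mathrm{LP}(k)$ over all unit-cost instances with at most $d$ blocks per row tends to $\rho_d$ as $k\to\infty$.*

Relative to $\mathrm{OPT}(k)$, the error term of Lemma 7 can be removed.

**Algorithm 1**

**Input:** A matrix with at most $d\ge2$ blocks per row, unit costs, and $k\le n$.

**Output:** A set of at most $k$ columns.

**Step 1.** Let $\gamma=\lceil4\kappa_d\rceil$. If $k\le\gamma$, find an optimal set by enumeration and STOP.

**Step 2.** For each set $G$ of $\gamma$ columns, delete $G$ and the rows it covers. Then delete every column that covers more than $w(G)/\gamma$ of the remaining weight. Apply Lemma 7 with budget $k-\gamma$ and add $G$ to the result.

**Step 3.** Output the best set found.

**Theorem 3** *Let $d\ge1$ be fixed, let every row have at most $d$ blocks, and let all costs be one. For every $k$, a randomized polynomial-time algorithm finds at most $k$ columns of expected weight at least $\rho_d\,\mathrm{OPT}(k)$.*

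Proof: For $d=1$ use Lemma 1. For $d\ge2$ use Algorithm 1, and assume $k>\gamma$.

Take an optimal set $S^*$ of $k$ columns. Order it greedily, always choosing a column that adds the largest weight. Let $G$ consist of the first $\gamma$ columns and put $\theta=w(G)/\gamma$. The added weights are nonincreasing, so no column of $S^*\setminus G$ is deleted in Step 2.

The value $\Lambda$ of the remaining relaxation therefore satisfies

$$\mathrm{OPT}(k)-w(G)\le\Lambda\le(k-\gamma)\theta.$$

By Lemma 7, the expected weight obtained for this $G$ is at least

$$w(G)+\rho_d\Lambda-\kappa_d\theta\ \ge\ \rho_d\,\mathrm{OPT}(k)+(1-\rho_d)\gamma\theta-\kappa_d\theta.$$

Since $1-\rho_d\ge1/4$, this is at least $\rho_d\,\mathrm{OPT}(k)$. QED

Running the algorithm for $k=1,\dots,n$ treats every efficient point.

### Arbitrary costs

**Lemma 8** *Let $0<\varepsilon\le1/20$ and let all costs be at most $\varepsilon^3B$. In time polynomial in the input size and $1/\varepsilon$, one can select columns of cost at most $B$ and expected weight at least $(\rho_d-4\varepsilon)\,\mathrm{LP}(B)$.*

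Proof: Let $\Lambda=\mathrm{LP}(B)$ and let $x$ be optimal. We first construct a random point set that selects a set $S$ of columns. Let $C\ge c(S)$ be the sum, over the points, of the costs of the columns containing them. We claim that we can achieve

$$\mathrm Ew(S)\ge(\rho_d-\varepsilon)\Lambda,\qquad\mathrm EC\le B,\qquad\operatorname{Var}C\le4\varepsilon^2B^2.\tag{7}$$

For $d\ge3$, let $r=\lceil n/\varepsilon\rceil$ and round $x$ down to multiples of $p=1/(3r)$. Use the construction of Corollary 1 with $t=1$. Then (7) follows from (1) and part 4 of Lemma 4.

For $d\le2$, cut the line into windows of length $H=\lceil1/\varepsilon\rceil$, with a uniformly random offset. In each window use an independent copy of $\sigma+\mathbb Z$ if $d=1$, and of $\Pi_2$ if $d=2$.

A window boundary lies in the interior of $U_i$ with probability at most $1/H$. Otherwise Lemma 1 or Theorem 2 covers row $i$ with probability at least $\rho_dy_i$. Given the offset, $C$ has mean $cx\le B$. It is a sum of independent nonnegative terms, one per window, each at most $(H+1)\varepsilon^3B\le4\varepsilon^2B$. This proves (7).

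If $c(S)>B$, assign each covered row to one column of $S$ that covers it. Sort the columns by decreasing ratio of assigned weight to cost, and keep the longest initial segment of cost at most $B$. Its cost exceeds $(1-\varepsilon)B$. So in all cases the final weight is at least

$$(1-\varepsilon)\,w(S)\min\{1,B/C\}.$$

If $C>B$, the incidence vector of $S$ multiplied by $B/C$ is feasible for the relaxation, so $w(S)\le\Lambda C/B$. Hence

$$w(S)\min\{1,B/C\}\ge w(S)-\Lambda\,\frac{\max\{0,C-B\}}B.$$

By (7), $\mathrm E\max\{0,C-B\}\le2\varepsilon B$. The expected final weight is thus at least $(1-\varepsilon)(\rho_d-3\varepsilon)\Lambda\ge(\rho_d-4\varepsilon)\Lambda$. QED

The next result gives an approximate Pareto set that is exact in the cost, in the sense of [HBR+19].

**Theorem 4** *Let $\varepsilon>0$ be fixed, let every row have at most $d$ blocks, and let costs and weights be positive integers. A randomized polynomial-time algorithm finds a family $\mathcal F$ of column sets for which the following holds with probability at least $1/2$. For every $S'\subseteq\mathcal N$ there is $S\in\mathcal F$ with*

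$$c(S)\le c(S')\qquad\text{and}\qquad w(S)\ge(\rho_d-\varepsilon)\,w(S').$$

Proof: We assume $\varepsilon\le1/20$ and prove the factor $\rho_d-7\varepsilon$, which suffices after rescaling $\varepsilon$.

First fix a budget $B$ and let $\gamma=\lceil\varepsilon^{-4}\rceil$. Consider every set $G$ of at most $\gamma$ columns with $c(G)\le B$, and put $B'=B-c(G)$. Delete $G$, the rows it covers, and all columns of cost above $\varepsilon^3B'$. If columns remain, apply Lemma 8 with budget $B'$. Add $G$ to the result, and return the best set over all $G$.

An optimal set $S^*$ with at most $\gamma$ columns is found directly. Otherwise let $G$ be its first $\gamma$ columns in greedy order. Each column of $S^*\setminus G$ covers at most $w(G)/\gamma$ of the remaining weight, and at most $\varepsilon^{-3}$ of them are deleted. The remaining relaxation therefore has value at least

$$\mathrm{OPT}(B)-w(G)-\varepsilon w(G).$$

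So the expected weight returned is at least $(\rho_d-5\varepsilon)\,\mathrm{OPT}(B)$.

Let $\alpha=\rho_d-6\varepsilon$. The returned weight never exceeds $\mathrm{OPT}(B)$. By Markov's inequality it is at least $\alpha\,\mathrm{OPT}(B)$ with probability at least $\varepsilon$. By repetition we may assume that, with probability at least $1/2$, all of the polynomially many calls below achieve this bound.

For each target $W=(1+\varepsilon)^l\le w(\mathcal N)$, $l=0,1,\dots$, perform a binary search over integer budgets. Start with $B_0=0$, $B_1=c(\mathcal N)$ and the stored set $\mathcal N$. If the call at the midpoint returns weight at least $\alpha W$, move $B_1$ to the midpoint and store the returned set. Otherwise move $B_0$ there.

At the end, $B_1=B_0+1$ and $\mathrm{OPT}(B_0)<W$. The stored set has weight at least $\alpha W$ and cost at most $B_1$, while every set of weight at least $W$ costs at least $B_1$.

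Let $\mathcal F$ consist of the empty set and the final stored set for each target. Given $S'$ with $w(S')>0$, take the largest target $W\le w(S')$. The corresponding set costs at most $c(S')$ and has weight at least

$$\alpha\,w(S')/(1+\varepsilon)\ge(\rho_d-7\varepsilon)\,w(S').$$

QED

Taking the union of the families from independent runs makes the failure probability exponentially small.

## 6 Conclusion

We extended the solution of the bicriteria set covering problem from one block per row to $d$ blocks, with the guarantee $1-(1-1/d)^d$ for unit costs and an arbitrarily small further loss for general costs. Asymptotically, no rounding that is measured against the standard relaxation can do better. The enumeration steps take $n^{O(d^3)}$ and $n^{O(\varepsilon^{-4})}$ rounds. For large $k$, Lemma 7 gives almost the same guarantee from a single linear program.

Two questions remain. The first is how far stronger relaxations can go beyond $\rho_d$ for blocks. The second concerns larger budgets. Corollary 1 trades a factor $t\le d/3$ in expected cost for the factor $1-(1-t/d)^d$ in expected weight, and for $t=d$ a fractional cover can be rounded to a complete cover [MSW05]. We do not know the best trade-off for all values in between.
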